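\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\fd}{\partial_t^{\beta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf The value function and the averaged Hopf-Lax formula for
Hamilton-Jacobi equations with Caputo time derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $\fd v+H(Dv)=0$, where $\fd$ is the Caputo derivative of order
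$\beta\in(0,1)$, $H$ is convex and superlinear, and the initial datum is
bounded and Lipschitz. Camilli, De Maio and Iacomini stated that the value
function of a time-changed control problem, which they identified with an
averaged Hopf-Lax formula, is the maximal a.e.\ subsolution and an a.e.\
solution. We give a short proof of this statement for the value function
with non-anticipating controls. For the averaged formula the statement is
false in general. The formula is always an a.e.\ subsolution, but when $H$ is
strictly convex it is neither maximal nor an a.e.\ solution, unless the datum
is constant.
\end{abstract}
\begin{description}
\item[AMS subject classification:] 35R11, 26A33, 49L20.
\item[Keywords:] Caputo derivative, Hamilton-Jacobi equation, maximal
subsolution, dynamic programming, stable subordinator.
\end{description}

\section{Introduction}
Evolution equations with a fractional time derivative model transport
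interrupted by long random waiting times (see \cite{mk} for the physical
background). For linear autonomous problems, the solution is obtained by
evaluating the solution of the ordinary problem at a random time and
averaging \cite{bm}. For Hamilton-Jacobi equations, well-posedness in the
viscosity sense is studied in \cite{gn,ty}, and a link with controlled random
walks is derived heuristically in \cite{kv}.

This paper concerns the representation theorem of Camilli, De Maio and
Iacomini \cite{cdi}. Let $Q=\R^d\times(0,\infty)$, let $H$ be convex and
superlinear with Legendre transform $L$, and let $g$ be bounded and Lipschitz.
It is classical \cite{ev,li} that the Hopf-Lax function
\begin{equation}\label{HL}
u(x,t)=\min_{q\in\R^d}\{tL(q)+g(x-tq)\}
\end{equation}
is Lipschitz in $\overline Q$ and satisfies
\begin{equation}\label{HJ}
\partial_tu+H(Du)=0\quad\text{a.e.\ in }Q,\qquad u(\cdot,0)=g.
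\end{equation}
For $\beta\in(0,1)$, the fractional counterpart of this problem is
\begin{equation}\label{HJf}
\fd v+H(Dv)=0\quad\text{in }Q,\qquad v(\cdot,0)=g,
\end{equation}
where
\[
\fd v(x,t)=\int_0^t\partial_tv(x,t-z)\,k(z)\,dz,\qquad
k(z)=\frac{z^{-\beta}}{\Gamma(1-\beta)}.
\]

Let $E_t$ be the time at which a $\beta$-stable subordinator $(D_r)$ passes
the level $t$. In the control problem of \cite{cdi}, a particle obeys
$dX(s)=\bar a(s)\,dE_s$ and $X(t)=x$, with $\bar a(s)=a_{E_s}$, and pays
$\int_0^tL(\bar a(s))\,dE_s+g(X(0))$. After the substitution $r=E_s$, the
expected cost and the value function are
\begin{equation}\label{value}
\begin{gathered}
J(x,t,a)=\E\left[\int_0^{E_t}L(a_r)\,dr
 +g\Big(x-\int_0^{E_t}a_r\,dr\Big)\right],\\
V(x,t)=\inf_{a\in\cA}J(x,t,a),
\end{gathered}
\end{equation}
where $\cA$ is the set of progressively measurable controls. No filtration is
named in \cite{cdi}. We use the one generated by the subordinator, so that
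controls do not anticipate it.

Proposition 2.3 of \cite{cdi} identifies the value function with the averaged
Hopf-Lax formula
\begin{equation}\label{HLf}
u_\beta(x,t)=\E\big[u(x,E_t)\big].
\end{equation}
The main result there, Proposition 3.2, states that this function is the
maximal almost everywhere (a.e.) subsolution and an a.e.\ solution of
\eqref{HJf}.\footnote{Statements and numbering refer to the arXiv version of
\cite{cdi}, which we have not compared with the journal text. The claim that
\eqref{HLf} is an a.e.\ solution is quoted from the journal version in
\cite{dd}.}
However, $V$ and $u_\beta$ are different in general, and the statement is true
for only one of them. Under the assumptions above, which are those of
\cite{cdi}, we prove the following.
\begin{itemize}
\item The statement holds in full for $V$: it is the maximal a.e.\ subsolution
and an a.e.\ solution of \eqref{HJf} (Theorem \ref{main}).
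\item For $u_\beta$, the subsolution property holds (Proposition
\ref{defect}), but \emph{the other two assertions are false in general}. If
$H$ is strictly convex, they fail for every nonconstant $g$ (Theorem
\ref{rigid}). Section \ref{sec:ex} gives an explicit counterexample.
\end{itemize}

The proof for $V$ rests on a separation of scales. In a short operational
time $h$, the position changes by $O(h)$, while the typical increment of the
subordinator is of order $h^{1/\beta}\ll h$. The two effects therefore
decouple in the dynamic programming principle, and this gives a formula for
$\fd V$ at every point of $Q$. The equation is read off from that formula, and
maximality follows from a maximum principle. The It\^o formula for
time-changed processes, the distributional equation for the density of $E_t$
and the Riemann-Liouville derivative, all used in \cite{cdi}, are not needed.
Neither is any theorem on viscosity solutions.

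Apart from \cite{cdi}, the closest work is that of Zhang and Chen \cite{zc}.
For a much wider class of controlled subdiffusions, they prove a dynamic
programming principle and characterize the value function as the viscosity
solution of a coupled equation with an additional overshoot variable. In that
generality the value function need not have a pointwise Caputo derivative,
which the a.e.\ statement considered here requires.

Several of our ingredients are borrowed, though we prove them in the form we
need. Splitting and pasting of controls is standard \cite{fs}. Regularity is
obtained by using one strategy for different initial conditions, as in
\cite{zc}. Subsolutions are mollified as in \cite[Lemma 3.3]{cdi}. The way the
memory term enters the maximum principle comes from \cite{lu,gn}, and the
Laplace transform computation in Section \ref{sec:formula} is the linear
subordination principle of \cite{bm}.

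Section \ref{sec:value} contains the facts on the subordinator and the
properties of the value function. Section \ref{sec:eq} proves the theorem for
$V$. Section \ref{sec:formula} deals with formula \eqref{HLf}.

\section{The subordinator process and the value function}\label{sec:value}
Let $\Omega$ be the set of right-continuous, strictly increasing, unbounded
paths $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Set
$D_r(\omega)=\omega(r)$ and $\cF_r=\sigma(D_s:s\le r)$. Let $\PP$ be the law
under which $(D_r)$ has stationary independent increments and
$\E e^{-\lambda D_r}=e^{-r\lambda^\beta}$. For $t\in\R$ put
\[
E_t=\inf\{r\ge0:D_r>t\}.
\]
Then $E_t$ is nondecreasing in $t$, it vanishes for $t\le0$, and
$\{E_t\le r\}=\{D_r\ge t\}$. We use the following standard facts. See
\cite[XIII.6]{fe} for (i), \cite{ms} for (ii) and (iii), and \cite{zo} for the
positivity of stable densities.

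\begin{proposition}\label{facts}
Let $h,t,\lambda>0$.
\begin{enumerate}
\item[(i)] $D_h$ has the law of $h^{1/\beta}D_1$, and
$z^\beta\,\PP(D_1>z)\to1/\Gamma(1-\beta)$ as $z\to\infty$.
\item[(ii)] $\E[E_t]=t^\beta/\Gamma(1+\beta)$.
\item[(iii)] $E_t$ has a strictly positive density $\cE_\beta(\cdot,t)$ on
$(0,\infty)$, and
\[
\int_0^\infty e^{-\lambda s}\cE_\beta(r,s)\,ds
=\lambda^{\beta-1}e^{-r\lambda^\beta}.
\]
\end{enumerate}
\end{proposition}

Let $\nu$ be the measure on $(0,\infty)$ with $\nu((z,\infty))=k(z)$. For
$f:\R\to\R$ write
\[
\cM f(t)=\int_0^\infty\big(f(t)-f(t-z)\big)\,\nu(dz).
\]
Suppose that $f$ is locally absolutely continuous and constant on
$(-\infty,0]$. Since $f(t)-f(t-z)=\int_0^zf'(t-s)\,ds$, Fubini's theorem gives
\begin{equation}\label{march}
\int_0^\infty|f(t)-f(t-z)|\,\nu(dz)\le(k*|f'|)(t),\qquad \cM f(t)=\fd f(t),
\end{equation}
at every $t>0$ where $(k*|f'|)(t)=\int_0^tk(z)|f'(t-z)|\,dz$ is finite.

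Our standing assumptions are
\begin{gather}
H:\R^d\to\R\text{ is convex},\qquad
H(p)/|p|\to+\infty\text{ as }|p|\to\infty,\label{hypH}\\
g:\R^d\to\R\text{ is bounded and Lipschitz with constant }\ell.\label{hypg}
\end{gather}
Then $L(q)=\sup_p\{p\cdot q-H(p)\}$ is finite, convex and superlinear. The set
$\cA$ consists of all $(\cF_r)$-progressively measurable processes with values
in $\R^d$. We put $J=+\infty$ if $\E\int_0^{E_t}L(a_r)\,dr=+\infty$. Otherwise
superlinearity gives
\begin{equation}\label{integr}
\E\int_0^{E_t}\big(|a_r|+|L(a_r)|\big)\,dr<\infty,
\end{equation}
so \eqref{value} makes sense. Note that $J(x,t,a)=g(x)$ for $t\le0$.

We first work with bounded controls. Fix any $K$ that bounds the subgradients
of $H$ on $\{|p|\le\ell\}$, so that
\begin{equation}\label{dual}
H(p)=\max_{|q|\le K}\{p\cdot q-L(q)\}\qquad\text{for }|p|\le\ell.
\end{equation}
Set
\[
\cA_K=\{a\in\cA:|a|\le K\},\qquad W(x,t)=\inf_{a\in\cA_K}J(x,t,a),\qquad
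X_r=x-\int_0^ra_s\,ds.
\]
It will turn out that $W=V$. For $a\in\cA_K$, the random cost in \eqref{value}
is a Lipschitz function of $x$ and of the upper limit $E_t$, with constants
$\ell$ and $\ell K+\max_{|q|\le K}|L(q)|$. By the monotonicity of $E_t$ and
Proposition \ref{facts}(ii), there is a constant $C$ such that every function
$w=J(\cdot,\cdot,a)$, and hence also $w=W$, satisfies
\begin{equation}\label{reg}
|w(x,t)-w(y,s)|\le\ell|x-y|+C\,|t_+^\beta-s_+^\beta|
\qquad\text{in }\R^{d+1}.
\end{equation}
In particular $W(x,\cdot)$ is locally absolutely continuous and
$|\partial_tW|\le Ct^{\beta-1}$ for $t>0$. So $\fd W$ exists and equals
$\cM W$ at every point of $Q$.

\begin{lemma}\label{dpp}
Let $(x,t)\in Q$, $h>0$ and $\tau=\min\{h,E_t\}$. Then
\begin{equation}\label{DPP}
W(x,t)=\inf_{a\in\cA_K}\E\left[\int_0^\tau L(a_r)\,dr+W(X_\tau,t-D_h)\right].
\end{equation}
\end{lemma}
\begin{proof}
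Let $(\omega\oplus\omega')(r)=\omega(\min\{r,h\})+\omega'((r-h)_+)$. Because
the increments are stationary and independent, $\oplus$ maps $\PP\otimes\PP$
to $\PP$. Separating the cases $D_h(\omega)\ge t$ and $D_h(\omega)<t$, we see
that
\[
E_t(\omega\oplus\omega')=\tau(\omega)+E_{t-D_h(\omega)}(\omega').
\]
For $a\in\cA_K$ and fixed $\omega$, the process
$a^\omega_r(\omega')=a_{h+r}(\omega\oplus\omega')$ belongs to $\cA_K$. The
variables $\tau$, $X_\tau$ and $\int_0^\tau L(a_r)\,dr$ are
$\cF_h$-measurable. Integrating first in $\omega'$, we obtain
\begin{equation}\label{split}
J(x,t,a)=\E\left[\int_0^\tau L(a_r)\,dr+J(X_\tau,t-D_h,a^\omega)\right].
\end{equation}
This proves ``$\ge$'' in \eqref{DPP}.

Let $\e>0$. By \eqref{reg} there are a countable Borel partition $(B_i)$ of
$\R^{d+1}$ and controls $b^i\in\cA_K$ with $J(\cdot,\cdot,b^i)\le W+\e$ on
$B_i$. Given $a\in\cA_K$, keep $a_r$ for $r<h$. For $r\ge h$, replace it by
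$b^i_{r-h}(D_{h+\cdot}-D_h)$ on the event
$\{(X_\tau,t-D_h)\in B_i\}\in\cF_h$. The new control is in $\cA_K$, and
\eqref{split} applied to it proves ``$\le$'' up to $\e$.
\end{proof}

The next identity, an infinitesimal Hopf-Lax formula, is the main step.

\begin{proposition}\label{key}
At every $(x,t)\in Q$,
\begin{equation}\label{infHL}
\fd W(x,t)=\lim_{h\to0^+}\ \min_{|q|\le K}
\left\{L(q)+\frac{W(x-hq,t)-W(x,t)}{h}\right\}.
\end{equation}
\end{proposition}
\begin{proof}
All the errors below are uniform in $a\in\cA_K$. Replacing $\tau$ by $h$ in
\eqref{DPP} changes the integrand by $O(h)$, and only on the event
$\{D_h\ge t\}$, whose probability tends to $0$. The resulting error is $o(h)$.

Next write
\[
W(X_h,t-D_h)=W(X_h,t)-\big[W(x,t)-W(x,t-D_h)\big]+R.
\]
The remainder $R$ is a difference of two increments in space, and also a
difference of two increments in time. Since
$t^\beta-(t-z)_+^\beta\le t^{\beta-1}z$ for $z\ge0$, \eqref{reg} gives
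$|R|\le2\min\{\ell Kh,\,Ct^{\beta-1}D_h\}$. By scaling and bounded
convergence,
\[
\frac{\E|R|}{h}\le
2\,\E\min\{\ell K,\ Ct^{\beta-1}h^{1/\beta-1}D_1\}\longrightarrow0 .
\]

By Proposition \ref{facts}(i), $h^{-1}\PP(D_h>z)$ tends to $k(z)$ and is
bounded by a constant multiple of $z^{-\beta}$. As $(t-z)^{\beta-1}z^{-\beta}$
is integrable on $(0,t)$, dominated convergence gives
\begin{align*}
\E\big[W(x,t)-W(x,t-D_h)\big]&=\int_0^t\partial_tW(x,t-z)\,\PP(D_h>z)\,dz\\
&=h\,\fd W(x,t)+o(h).
\end{align*}
Hence \eqref{DPP} becomes
\[
W(x,t)+h\,\fd W(x,t)
=\inf_{a\in\cA_K}\E\left[\int_0^hL(a_r)\,dr+W(X_h,t)\right]+o(h).
\]
The infimum equals $\min_{|q|\le K}\{hL(q)+W(x-hq,t)\}$. Indeed, constant
controls give one inequality, and Jensen's inequality with
$q=h^{-1}\int_0^ha_r\,dr$ gives the other.
\end{proof}

\section{The fractional Hamilton-Jacobi equation}\label{sec:eq}
We use the notion of subsolution of \cite{cdi}.

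\begin{definition}
An \emph{a.e.\ subsolution} of \eqref{HJf} is a function
$v\in C^0(\overline Q)$, with $Dv\in L^\infty(Q)$ and
$\partial_tv(x,\cdot)\in L^1_{\rm loc}(0,\infty)$ for every $x$, such that
\begin{equation}\label{sub}
\fd v+H(Dv)\le0\quad\text{a.e.\ in }Q,\qquad v(\cdot,0)\le g.
\end{equation}
It is an \emph{a.e.\ solution} if both inequalities are equalities. It is
\emph{maximal} if it lies above every a.e.\ subsolution.
\end{definition}

It is understood in \eqref{sub} that the Lebesgue integral defining $\fd v$
exists a.e. So, for a.e.\ $x$, the derivative $\partial_tv(x,\cdot)$ is
integrable near $0$, and $v(x,\cdot)$ is absolutely continuous on each
interval $[0,T]$.

\begin{theorem}\label{main}
Assume \eqref{hypH} and \eqref{hypg}. The value function $V$ in \eqref{value},
taken over $(\cF_r)$-progressively measurable controls, is the maximal a.e.\
subsolution of \eqref{HJf} and is an a.e.\ solution. More precisely, the
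equation holds at every $(x,t)\in Q$ such that $V(\cdot,t)$ is differentiable
at $x$.
\end{theorem}
\begin{proof}
\emph{The equation for $W$.}
Let $p$ be a subgradient of $W(\cdot,t)$ at $x$, in the sense that
$W(x+y,t)\ge W(x,t)+p\cdot y+o(|y|)$. Then $|p|\le\ell$, and \eqref{infHL} and
\eqref{dual} give
\begin{equation}\label{super}
\fd W(x,t)\ge\min_{|q|\le K}\{L(q)-p\cdot q\}=-H(p).
\end{equation}
In the same way, the opposite inequality holds for supergradients. So the
equation holds wherever $DW$ exists, which is a.e.\ by Rademacher's theorem.
Together with \eqref{reg} and $W(\cdot,0)=g$, this shows that $W$ is an a.e.\
solution.

\emph{Maximality of $W$.}
Let $v$ be an a.e.\ subsolution, and let $v_\e$ be the smooth approximations
given by Lemma \ref{moll} below. It suffices to prove $v_\e\le W$ in $Q$.
Suppose that $v_\e-W=2m>0$ at some $(x_0,T)\in Q$. For $\delta>0$ let
\[
\Phi(x,t)=v_\e(x,t)-W(x,t)-\delta\psi(x),\qquad \psi(x)=\sqrt{1+|x|^2}.
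\]
By \eqref{reg} and \eqref{mollprop}, $\Phi\le(c+C)t_+^\beta-\delta\psi(x)$.
Thus on $\R^d\times(-\infty,T]$ the function $\Phi$ is negative for $t\le0$
and for large $|x|$. For small $\delta$ it therefore attains a maximum on this
set, of value at least $m$, at a point $(x,t)$ with $0<t\le T$.

The difference $\Phi(x,t)-\Phi(x,t-z)$ is nonnegative for all $z>0$, and is at
least $m$ for $z>t$. Moreover $Dv_\e(x,t)-\delta D\psi(x)$ is a subgradient of
$W(\cdot,t)$ at $x$. By \eqref{super} and \eqref{mollprop}, at $(x,t)$ we have
\[
m\,k(T)\le\cM\Phi=\cM v_\e-\fd W\le H(Dv_\e-\delta D\psi)-H(Dv_\e).
\]
Since $Dv_\e$ and $D\psi$ are bounded, the right-hand side tends to $0$ with
$\delta$. This is a contradiction.

\emph{Removal of the bound on the controls.}
There is only one maximal subsolution, so $W$ is the same for all large $K$.
Hence $W$ is the infimum of $J$ over all bounded controls. If
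$J(x,t,a)<\infty$, then $J(x,t,a\mathbf 1_{\{|a|\le n\}})\to J(x,t,a)$ as
$n\to\infty$, by \eqref{integr} and dominated convergence. Therefore $W=V$.
\end{proof}

\begin{lemma}\label{moll}
Let $v$ be an a.e.\ subsolution and $c=|L(0)|/\Gamma(1+\beta)$. There are
functions $v_\e\in C^\infty(\R^{d+1})$, independent of $t$ for $t\le-\e$, which
converge to $v$ pointwise in $\overline Q$ as $\e\to0^+$, and which satisfy
$|Dv_\e|\le\|Dv\|_\infty$ in $Q$ and
\begin{equation}\label{mollprop}
\cM v_\e+H(Dv_\e)\le0\quad\text{in }Q,\qquad
v_\e\le g+c\,t_+^\beta\quad\text{in }\R^{d+1}.
\end{equation}
\end{lemma}
\begin{proof}
Set $v(x,t)=v(x,0)$ for $t<0$. Since $H\ge-L(0)$, for a.e.\ $x$ we have
$k*\partial_tv(x,\cdot)\le|L(0)|$ a.e. Convolve this inequality with
$t^{\beta-1}/\Gamma(\beta)$, whose convolution with $k$ is $1$. We get
$v\le g+c\,t_+^\beta$, first for a.e.\ $x$ and then everywhere by continuity.

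Take smooth probability densities $\eta$ and $\rho$, compactly supported in
$(0,\e)$ and in $\{y\in\R^d:|y|<\e\}$ respectively, and define
\[
w(x,t)=\int v(x,t+s)\,\eta(s)\,ds,\qquad
v_\e=\rho*_xw-\ell\e-c\,\e^\beta .
\]
All the assertions are now immediate, except the first inequality in
\eqref{mollprop}. For a.e.\ $x$, the function $k*|\partial_tv(x,\cdot)|$ is
locally integrable. So \eqref{march} and Fubini's theorem give, for a.e.\ $x$
and all $t>0$,
\[
\cM w(x,t)=\int\fd v(x,t+s)\,\eta(s)\,ds\le-\int H(Dv(x,t+s))\,\eta(s)\,ds.
\]
The functions $w$ and $\partial_tw$ are continuous, and $\partial_tw=0$ for
$t\le-\e$. Hence $w(x,t)-w(x,t-z)=O(\min\{z,1\})$ locally uniformly in $x$, and
$\cM v_\e=\rho*_x\cM w$. Convolving the last display with $\rho$ and applying
Jensen's inequality, we obtain $\cM v_\e\le-H(Dv_\e)$.
\end{proof}

\begin{remark}
The viscosity property of the value function is left open in
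\cite[Remark 3.4]{cdi}. The first step of the proof of Theorem \ref{main}
shows that $\cM V+H(D\phi)\le0$ at every local maximum of $V-\phi$ in $Q$, for
$\phi\in C^1$, and that the opposite inequality holds at local minima. These
are the inequalities that characterize viscosity solutions in the periodic
setting of \cite[Lemma 2.9]{gn}. See \cite{zc} for the viscosity approach to
more general control problems.
\end{remark}

\section{The averaged formula and counterexamples}\label{sec:formula}
We now turn to $u_\beta(x,t)=\int_0^\infty u(x,r)\,\cE_\beta(r,t)\,dr$. Its
residual in \eqref{HJf} is exactly the gap in Jensen's inequality.

\begin{proposition}\label{defect}
Assume \eqref{hypH} and \eqref{hypg}. For a.e.\ $(x,t)\in Q$,
\begin{equation}\label{gap}
\fd u_\beta+H(Du_\beta)
=H\big(\E[Du(x,E_t)]\big)-\E\big[H(Du(x,E_t))\big]\le0 .
\end{equation}
In particular $u_\beta$ is an a.e.\ subsolution of \eqref{HJf}, and
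$u_\beta\le V$.
\end{proposition}
\begin{proof}
Since $u$ is Lipschitz, $u_\beta$ satisfies an estimate of the form
\eqref{reg} in $\overline Q$, and $Du_\beta(x,t)=\E[Du(x,E_t)]$ a.e. Also
$u_\beta(\cdot,0)=g$.

Fix $x$, put $f=u(x,\cdot)$ and $F=u_\beta(x,\cdot)$, and denote Laplace
transforms by a hat. We have $\hat k(\lambda)=\lambda^{\beta-1}$ and, by
Proposition \ref{facts}(iii),
$\hat F(\lambda)=\lambda^{\beta-1}\hat f(\lambda^\beta)$. So the transform of
the bounded function $\fd F=k*F'$ is
\[
\lambda^{\beta-1}\big(\lambda\hat F(\lambda)-f(0)\big)
=\lambda^{\beta-1}\big(\lambda^\beta\hat f(\lambda^\beta)-f(0)\big)
=\lambda^{\beta-1}\widehat{f'}(\lambda^\beta).
\]
This is also the transform of $t\mapsto\E[f'(E_t)]$. Hence
$\fd u_\beta(x,t)=\E[(\partial_tu)(x,E_t)]$ for a.e.\ $t$. As $E_t$ has a
density, \eqref{HJ} gives the identity in \eqref{gap}. The sign follows from
the convexity of $H$, and $u_\beta\le V$ follows from Theorem \ref{main}.
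\end{proof}

\subsection{An explicit counterexample}\label{sec:ex}
This example does not depend on Theorem \ref{main}. Let $H(p)=|p|^2/2$ and
$g(x)=\min\{|x|^2/2,\,1\}$, which satisfy \eqref{hypH} and \eqref{hypg}.
Formula \eqref{HL} gives
\[
u(x,r)=\min\left\{\frac{|x|^2}{2(1+r)},\,1\right\}.
\]
In $U=\{0<|x|<\sqrt2\}\times(0,\infty)$ we have $Du(x,r)=x/(1+r)$. By
\eqref{gap},
\begin{equation}\label{var}
\fd u_\beta+\frac12|Du_\beta|^2
=-\frac{|x|^2}{2}\operatorname{Var}\left(\frac1{1+E_t}\right)<0
\qquad\text{a.e.\ in }U.
\end{equation}
So $u_\beta$ is not an a.e.\ solution.

It is not maximal either. Take $0\le\phi\in C_c^\infty(U)$, not identically
zero, and consider $u_\beta+\e\phi$ with $\e>0$. On the support of $\phi$, the
residual \eqref{var} is bounded away from zero, and the perturbation changes
it by $O(\e)$. Outside the support, $D\phi=0$ and $\fd\phi=\cM\phi\le0$. Hence,
for small $\e$, the function $u_\beta+\e\phi$ is an a.e.\ subsolution, and it
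exceeds $u_\beta$ wherever $\phi>0$.

\subsection{Strictly convex Hamiltonians}
The failure does not depend on the particular datum chosen above.

\begin{theorem}\label{rigid}
Assume \eqref{hypH} and \eqref{hypg}, and let $H$ be strictly convex. The
following are equivalent:
\begin{enumerate}
\item[(a)] $u_\beta$ is the maximal a.e.\ subsolution of \eqref{HJf}, that is,
$u_\beta=V$;
\item[(b)] $u_\beta$ is an a.e.\ solution of \eqref{HJf};
\item[(c)] $g$ is constant.
\end{enumerate}
\end{theorem}
\begin{proof}
If $g$ is constant, a constant control minimizing $L$ has cost $u_\beta$. So
$V\le u_\beta$, and (a) follows from Proposition \ref{defect}. By Theorem
\ref{main}, (a) implies (b).

Assume (b), and fix $t>0$ such that the gap in \eqref{gap} vanishes for a.e.\
$x$. By strict convexity, $Du(x,E_t)$ is almost surely constant for these $x$.
Since $\cE_\beta(\cdot,t)>0$, the gradient $Du(x,r)$ agrees a.e.\ in $Q$ with a
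function of $x$ alone. So $u(\cdot,r)-u(\cdot,r')$ is constant in space for
a.e.\ pair $(r,r')$, and by continuity for all $r,r'\ge0$. Taking $r'=0$,
\[
g(x+y)-g(x)=u(x+y,r)-u(x,r)\qquad\text{for all }x,y\in\R^d,\ r>0.
\]
Fix $x,y$, and let $q_r$ be a minimizer in \eqref{HL} for $u(x,r)$. Using
$q_r+y/r$ as a competitor for $u(x+y,r)$, we get
\begin{equation}\label{incr}
g(x+y)-g(x)\le r\big(L(q_r+y/r)-L(q_r)\big).
\end{equation}
Minimality gives $L(q_r)\le\min L+2\|g\|_\infty/r$. So, along a sequence
$r\to\infty$, $q_r$ converges to a minimum point $\bar q$ of $L$. A finite
Legendre transform of a strictly convex function on $\R^d$ is of class $C^1$
\cite[Theorems 26.3 and 25.5]{ro}. Hence the right-hand side of \eqref{incr}
tends to $DL(\bar q)\cdot y=0$. Thus $g(x+y)\le g(x)$ for all $x$ and $y$, which
is (c).
\end{proof}

Strict convexity cannot simply be dropped. If $H(p)=(|p|-\ell)_+^2$, then
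$L(q)=\ell|q|+|q|^2/4$, and $u_\beta=V=g$ for every $g$ satisfying
\eqref{hypg}.

\begin{remark}
The proof of \cite[Proposition 2.3]{cdi} attains the value $u_\beta(x,t)$ by
moving with a constant velocity chosen as a function of $E_t$. This requires
knowing $E_t$ from the start, so the control is in general not in $\cA$. One
could enlarge the filtration to admit it. The value function would then be
$u_\beta$, but Section \ref{sec:ex} shows that it would no longer solve
\eqref{HJf} in general. Thus there is no choice of filtration for which
Propositions 2.3 and 3.2 of \cite{cdi} both hold.
\end{remark}

\begin{thebibliography}{99}
\bibitem{bm} Baeumer, B.; Meerschaert, M.~M., Stochastic solutions for
fractional Cauchy problems. Fract. Calc. Appl. Anal. 4 (2001), 481--500.

\bibitem{cdi} Camilli, F.; De Maio, R.; Iacomini, E., A Hopf-Lax formula for
Hamilton-Jacobi equations with Caputo time derivative. arXiv:1803.09296 (2018).
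Journal version: J. Math. Anal. Appl. 477 (2019), 1019--1032.

\bibitem{dd} Di Donato, D., Hamilton-Jacobi equations involving a Caputo
time-fractional derivative. arXiv:2501.05804.

\bibitem{ev} Evans, L.~C., Partial Differential Equations. Amer. Math. Soc.,
Providence, 1998, Section 3.3.

\bibitem{fe} Feller, W., An Introduction to Probability Theory and Its
Applications, Vol.~II, 2nd ed. Wiley, New York, 1971.

\bibitem{fs} Fleming, W.~H.; Soner, H.~M., Controlled Markov Processes and
Viscosity Solutions, 2nd ed. Springer, New York, 2006.

\bibitem{gn} Giga, Y.; Namba, T., Well-posedness of Hamilton-Jacobi equations
with Caputo's time-fractional derivative. Comm. Partial Differential Equations
42 (2017), 1088--1120. Numbering as in arXiv:1612.05408.

\bibitem{kv} Kolokoltsov, V.; Veretennikova, M., Controlled continuous time
random walks and fractional Hamilton Jacobi Bellman equations.
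arXiv:1203.6333.

\bibitem{li} Lions, P.-L., Generalized Solutions of Hamilton-Jacobi Equations.
Pitman, Boston, 1982.

\bibitem{lu} Luchko, Y., Maximum principle for the generalized time-fractional
diffusion equation. J. Math. Anal. Appl. 351 (2009), 218--223.

\bibitem{ms} Meerschaert, M.~M.; Straka, P., Inverse stable subordinators.
Math. Model. Nat. Phenom. 8 (2013), no.~2, 1--16.

\bibitem{mk} Metzler, R.; Klafter, J., The random walk's guide to anomalous
diffusion: a fractional dynamics approach. Phys. Rep. 339 (2000), 1--77.

\bibitem{ro} Rockafellar, R.~T., Convex Analysis. Princeton Univ. Press,
Princeton, 1970.

\bibitem{ty} Topp, E.; Yangari, M., Existence and uniqueness for parabolic
problems with Caputo time derivative. J. Differential Equations 262 (2017),
6018--6046.

\bibitem{zc} Zhang, S.; Chen, Z.-Q., Dynamic programming principle and
viscosity solutions of Hamilton-Jacobi-Bellman equations for sub-diffusions.
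arXiv:2612.47124.

\bibitem{zo} Zolotarev, V.~M., One-dimensional Stable Distributions. Amer.
Math. Soc., Providence, 1986.
\end{thebibliography}
\end{document}
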